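# Single-Timescale Actor-Critic Finds the Optimal Policy When Only $Q^*$ Is Realizable

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for actor-critic with function approximation require the critic to represent the value functions, or the Bellman backups, of all the policies that the actor visits. Otherwise they contain a bias that more data cannot remove. We prove that in off-policy single-timescale actor-critic with linear features, the errors behind this bias cancel. If the optimal action-value function $Q^*$ is linear, and the critic is uniformly stable when the policy is held fixed, then the last iterate is $\varepsilon$-optimal after $\tilde O(\varepsilon^{-2})$ samples. We assume no Bellman closure, no concentrability, and no realizability of any other value function. The result holds when one dataset is reused, in which case $O(\log^2(1/\varepsilon))$ iterations suffice. It also holds when each iteration takes one temporal-difference step on one new sample. Under the same assumptions, fitted Q-iteration can diverge, least-squares policy iteration can oscillate, and the on-policy version of the same actor-critic method can stall while visiting every state-action pair.

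## 1 Introduction

An actor-critic method improves a policy, the actor, using an estimate of its action-value function, the critic (Konda and Tsitsiklis, 2000). Fu, Yang and Wang (2020) analyzed a single-timescale version, in which each natural policy gradient step is followed by just one fitted Bellman backup. They proved convergence to a globally optimal policy under concentrability and *Bellman closure*, which requires every backup of every critic to be representable. They also suggested, without a detailed proof, that an off-policy version could reuse a single dataset.

Closure is a severe restriction on the dynamics and the reward. When it fails, the usual remedy is to add the approximation error to the final bound. Analyses of double-loop methods do the same with the error in representing the value functions of the intermediate policies (Agarwal et al., 2021; Chen et al., 2022; Yuan et al., 2023). Such bounds treat each critic error as a separate loss. They do not guarantee optimality even when the features represent $Q^*$ exactly. We therefore ask:

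> *Can single-timescale actor-critic find a globally optimal policy when its critic cannot represent the policies along the way?*

It can, provided that the sampling distribution is fixed. The matrix that defines the critic's linear system is then the Jacobian of a single map $G$ of the actor parameter. Consequently, $G$ evaluated at the actor parameter moves along a straight line, up to discretization error, however inaccurate the individual critics are. Following this line solves the projected Bellman *optimality* equation, which a linear $Q^*$ satisfies.

**Contribution.**

1. For arbitrary data and features, the off-policy method with diminishing stepsizes either has an unbounded critic or solves the projected Bellman optimality equation (Theorem 4.1).
2. If the critic is stable for fixed policies, the last iterate is globally optimal up to statistical error and the approximation error of $Q^*$ alone. We prove this with data reuse (Theorem 4.4) and with one sample per iteration (Theorem 4.5). As far as we know, these are the first such guarantees for natural actor-critic with general linear features.
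3. The same assumptions do not suffice for fitted Q-iteration, least-squares policy iteration, or on-policy actor-critic (Theorem 4.6). In particular, keeping the first batch of data forever can succeed where unlimited fresh on-policy data fails.

**Related Work.** In tabular MDPs, mirror descent with a one-step critic is well understood (Geist et al., 2019; Liu et al., 2025; Li et al., 2025), and single-loop methods attain $\tilde O(\varepsilon^{-2})$ sample complexity (Hamza and Chen, 2026; Kumar et al., 2026). Misspecification does not arise there. With linear features, Chen et al. (2022) analyze an off-policy natural actor-critic method up to an approximation error that involves the value functions of the actor's policies.

Some value-based methods avoid closure. Xie and Jiang (2021) need only realizability of $Q^*$ in a general class, but they use a strong concentrability condition, $\tilde O(\varepsilon^{-4})$ samples, and a tournament over the class. Van der Laan and Kallus (2025) use occupancy reweighting and temperature annealing. Linear realizability with well-conditioned features is not enough on its own (Wang et al., 2021; Amortila et al., 2020). For evaluating a single policy, Perdomo et al. (2023) identify the stability and invertibility conditions that govern linear estimators. We use uniform versions of their conditions and show that they suffice for control.

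Oscillation under projected Bellman equations is a classical difficulty (Bertsekas, 2011). Greedy-GQ (Maei et al., 2010) and Zap Q-learning (Chen et al., 2020) address it by applying gradient and Newton methods directly to the optimality equation, and both exploit nonsingular Jacobians. We show that ordinary actor-critic follows a Newton-type flow without ever forming that equation.

Several ingredients of our proof have precedents. Telescoping log-partition functions underlies the error averaging of Azar et al. (2012) and Vieillard et al. (2020). In tabular MDPs, the natural gradient flow is known to follow the entropy regularization path (Müller and Cayci, 2024). Our bound on the critic's lag combines the "double contraction" recursion of Fu et al. (2020) with the frozen-time method for slowly varying systems (Desoer, 1970).

**Roadmap.** §2 sets up the problem and §3 describes the algorithms. §4 states the results and §5 outlines the main argument. The appendices contain the full proofs.

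**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ for the inner product over actions. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences. We set $\Lambda=2+\log|\mathcal A|$.

## 2 Background

### 2.1 Discounted MDP

Consider an MDP with standard Borel state space $\mathcal S$, finite action set $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $P$, mean reward $r(s,a)$, and discount factor $\gamma\in[0,1)$. Define
$$[\mathbb Pv](s,a)=\int v(s')P(\mathrm ds'\mid s,a),\qquad \mathbb P^\pi Q=\mathbb P\langle\pi,Q\rangle,\qquad \mathbb T^\pi Q=(1-\gamma)r+\gamma\mathbb P^\pi Q .$$
The action-value function $Q^\pi$ is the fixed point of $\mathbb T^\pi$. The optimal one solves $Q^*=(1-\gamma)r+\gamma\mathbb PV^*$, where $V^*=\max_aQ^*(\cdot,a)$. We call $\|Q^*-Q^\pi\|_\infty$ the *loss* of $\pi$.

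Fix a distribution $\mu$ on $\mathcal S\times\mathcal A$. A *transition* $(s,a,r,s')$ consists of $(s,a)\sim\mu$, a reward $r\in[-1,1]$ with conditional mean $r(s,a)$, and $s'\sim P(\cdot\mid s,a)$.

### 2.2 Projected Bellman Equations

Let $\varphi(s,a)\in\mathbb R^d$ be features with $\|\varphi(s,a)\|\le1$. Define
$$Q_w=w^\top\varphi,\qquad V_w=\max_aQ_w(\cdot,a),\qquad \pi_\theta(a\mid s)\propto\exp\bigl(Q_\theta(s,a)\bigr),$$
and write $\varphi(s,\pi)=\sum_a\pi(a\mid s)\varphi(s,a)$. The only approximation error in our results is
$$\varepsilon_*=\min_w\|Q_w-Q^*\|_\infty .$$

Taking expectations over one transition, with $\varphi=\varphi(s,a)$, let
$$\Sigma=\mathbb E[\varphi\varphi^\top],\qquad C_\theta=\gamma\,\mathbb E[\varphi\,\varphi(s',\pi_\theta)^\top],\qquad A_\theta=\Sigma-C_\theta,$$
$$b=(1-\gamma)\,\mathbb E[\varphi r],\qquad \mathbb Lv=\gamma\,\mathbb E[\varphi\,v(s')].$$
Then $\|\Sigma\|\le1$, $\|A_\theta\|\le2$, $\|b\|\le1$, and $\|\mathbb Lv\|\le\|v\|_\infty$.

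The projected *evaluation* equation of $\pi_\theta$ is $A_\theta w=b$. Its solution may be far from $Q^{\pi_\theta}$. The projected *optimality* equation is
$$F(w):=\Sigma w-\mathbb LV_w-b=0. \tag{2.1}$$
If $Q^*=Q_{w^*}$, then $F(w^*)=0$.

Two standard methods aim to solve (2.1). Fitted Q-iteration (FQI) sets $w_{k+1}=\Sigma^{-1}(b+\mathbb LV_{w_k})$ and acts greedily. Least-squares policy iteration (LSPI; Lagoudakis and Parr, 2003) solves the evaluation equation of the current policy and then switches to the greedy policy of the solution.

## 3 Algorithms

**Actor Update.** Start from $\theta_0=\omega_0=0$, and write $\pi_k=\pi_{\theta_k}$. Given stepsizes $\eta_k>0$, set
$$\theta_{k+1}=\theta_k+\eta_k\omega_k,\qquad t_k=\sum_{j<k}\eta_j. \tag{3.1}$$
Equivalently, $\pi_{k+1}\propto\pi_k\exp(\eta_kQ_{\omega_k})$. This is the actor of Fu et al. (2020), whose penalty parameter, temperature, and energy parameter are $1/\eta_k$, $1/t_k$, and $\theta_k/t_k$.

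### 3.1 Data Reuse

Draw $N$ independent transitions once. A hat marks a quantity computed under their empirical distribution.

**Critic Update.** The *backup critic* performs one regression:
$$\omega_{k+1}\in\arg\min_\omega\sum_{i=1}^N\Bigl(Q_\omega(s_i,a_i)-(1-\gamma)r_i-\gamma\,\omega_k^\top\varphi(s_i',\pi_{k+1})\Bigr)^2. \tag{3.2}$$
This is the empirical form of the off-policy update in §3.1 of Fu et al. (2020), without a projection step. When $\hat\Sigma$ is invertible, it is the case $D_\theta=\hat\Sigma^{-1}$ of
$$\omega_{k+1}=\omega_k-D_{\theta_{k+1}}\bigl(\hat A_{\theta_{k+1}}\omega_k-\hat b\bigr). \tag{3.3}$$
We also consider two other choices. The *gradient critic*, $D_\theta=\hat A_\theta^\top/4$, takes one gradient step on $\|\hat A_\theta\omega-\hat b\|^2$. The *least-squares temporal-difference (LSTD) critic* uses $D_\theta=\hat A_\theta^{-1}$.

### 3.2 One Sample per Iteration

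**Critic Update.** At iteration $k$, draw a new transition $(s,a,r,s')$ and an action $a'\sim\pi_{k+1}(\cdot\mid s')$. Then take one temporal-difference (TD) step:
$$\omega_{k+1}=\omega_k+\alpha\bigl((1-\gamma)r+\gamma Q_{\omega_k}(s',a')-Q_{\omega_k}(s,a)\bigr)\varphi(s,a). \tag{3.4}$$

## 4 Theoretical Results

Our first result makes no assumption about how the features relate to the MDP.

**Theorem 4.1.** *Run (3.1) and (3.2) on any dataset with nonincreasing stepsizes, and let $R=\max_{k\le K}\|\omega_k\|$. Then*
$$\|\hat F(\theta_K/t_K)\|\le\frac{\log|\mathcal A|+\eta_0R+R^2\sum_{k<K}\eta_k^2}{t_K}.$$
*In particular, suppose that $\eta_k\downarrow0$, $t_k\to\infty$, and the critic stays bounded. Then every limit point of $\theta_k/t_k$ is a zero of $\hat F$. If $\hat F$ has finitely many zeros, $\theta_k/t_k$ converges.*

The proof is in §A.1. To keep the critic bounded and identify the limit, we use one of the following conditions on policy evaluation.

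**Assumption 4.2 (Well-Posed Evaluation).** There is $B\ge1$ such that, for every $\theta\in\mathbb R^d$, the indicated condition holds.

- **(i)** Invertibility: $\|A_\theta^{-1}\|\le B$.
- **(ii)** Backup stability: $\sum_{j\ge0}\|M_\theta^j\Sigma^{-1}\|\le B$, where $M_\theta=\Sigma^{-1}C_\theta$.
- **(iii)** TD stability: $\int_0^\infty\|e^{-uA_\theta}\|^2\,\mathrm du\le B$.

Each condition says that an evaluation method produces a bounded answer when the policy is held fixed. The answer need not be accurate, and the conditions do not involve the reward. Condition (ii) implies (i), since $A_\theta^{-1}=\sum_jM_\theta^j\Sigma^{-1}$. The next proposition shows that (ii) covers Bellman closure, as well as settings without it.

**Proposition 4.3.** *Let $\sigma^*>0$ be the smallest eigenvalue of $\Sigma$, and let $B_0=(\sigma^*)^{-3/2}/(1-\gamma)$.*

*(a) If every $\mathbb T^{\pi_\theta}$ maps linear functions to linear functions, then (ii) holds with $B=B_0$, and $\varepsilon_*=0$.*

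*(b) If $\varphi$ is the indicator vector of a partition of $\mathcal S\times\mathcal A$, then (ii) holds with $B=B_0$.*

*(c) Suppose that $P(\mathrm ds'\mid s,a)\le C_0\,\mu(\mathrm ds',a')$ for all $s,a,a'$. Consider a sequence of feature maps with nested spans whose union is dense in $L^2(\mu)$. From some index on, each satisfies (ii) with $B=2\sqrt{C_0}B_0$, where $B_0$ is computed for that map. The index does not depend on the reward.*

The proof is in §C.1. We now state the main result. Its stepsize condition is expressed through the *relative stepsizes* $h_k=\eta_k/(1+t_k)$.

**Theorem 4.4 (Data Reuse).** *Use the backup critic under (ii) of Assumption 4.2, or the gradient or LSTD critic under (i). Let $H=16B^2$ for the gradient critic and $H=2B$ otherwise. Let $\delta\in(0,1)$, and suppose that*
$$N\ge cB^6\bigl(d\log(N|\mathcal A|)+\log(6/\delta)\bigr),\qquad \Bigl(\sum_{k<K}h_k^2\Bigr)^{1/2}\le\bar h:=\frac1{100H^5\Lambda^2}. \tag{4.1}$$
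*Then, with probability at least $1-\delta$,*
$$\|Q^*-Q^{\pi_K}\|_\infty\le\frac{cB}{1-\gamma}\biggl(\frac{\Lambda}{t_K}+\sqrt{\frac{\log(6/\delta)}N}+\varepsilon_*\biggr).$$

We outline the argument in §5 and complete it in §A.2.

When $\varepsilon_*=0$, an $\varepsilon$-optimal policy is obtained from $\tilde O(B^2(1-\gamma)^{-2}\varepsilon^{-2}+B^6d)$ transitions in total. Two stepsize schedules are worth recording.

- A constant stepsize $\eta\le\bar h^2/2$ satisfies (4.1) for every $K$, because $\sum_kh_k^2\le\eta^2+\eta$. The optimization error is then $O(1/K)$.
- The choice $h_k=\bar h/\sqrt K$ gives $1+t_K\ge\exp(\bar h\sqrt K/2)$. Hence $K=O(\log^2(1/\varepsilon))$ iterations suffice.

The stepsize $K^{-1/2}$ of Fu et al. (2020) is also admissible for large $K$. By Proposition 4.3(a), the theorem therefore establishes the data-reuse rate that they anticipated under closure. It does so for the last iterate and without concentrability.

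The cancellation also holds for the fully incremental algorithm, with a stepsize ratio that does not depend on $K$.

**Theorem 4.5 (One Sample per Iteration).** *Suppose that (iii) of Assumption 4.2 holds, $\delta\in(0,1)$, and $K\ge cB^{10}\log^2(2K/\delta)$. Run (3.1) and (3.4) with $\eta_k=B^{-3/2}K^{-1/2}$ and $\alpha=80B^2K^{-1/2}$. Then, with probability at least $1-\delta$,*
$$\|Q^*-Q^{\pi_K}\|_\infty\le\frac{cB}{1-\gamma}\biggl(B^{3/2}\,\frac{\Lambda+\sqrt{\log(4/\delta)}}{\sqrt K}+\varepsilon_*\biggr).$$

The proof is in §A.3. Our assumptions do not make the standard alternatives succeed, as the next theorem shows.

**Theorem 4.6 (Separations).** *There are two finite MDPs with $\gamma=1/2$, each equipped with features and a distribution $\mu$, for which $\varepsilon_*=0$ and all parts of Assumption 4.2 hold. They have the following properties when expectations are computed exactly.*

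*(a) In the first, FQI started at zero diverges exponentially, and LSPI started at the uniform policy oscillates forever. From the third iteration on, the loss of both methods exceeds a positive constant.*

*(b) In the second, $d=1$ and $\mu$ is the stationary distribution of the uniform policy. Run (3.1) and (3.2) on-policy, computing each regression under the stationary distribution of $\pi_{k+1}$. For any stepsizes $\eta_k\le1$, every iterate has loss greater than $1/5$. Yet the sampling probabilities of all state-action pairs stay bounded away from zero.*

The proof is in §A.4. In (b), the features remain well conditioned and the optimal policy remains covered. The failure comes from changing the regression weights. Finally, the linear dependence on $B$ in the statistical and approximation terms of Theorem 4.4 is unavoidable.

**Proposition 4.7.** *Fix $B\ge4$, $N\ge1$, $\varepsilon\ge0$, and an algorithm that uses $N$ transitions. There is an instance with $d=1$, $|\mathcal A|=2$, $\gamma=1/2$, and $\varepsilon_*\le\varepsilon$, satisfying all parts of Assumption 4.2, on which the algorithm has loss at least $c^{-1}\min\{1,B(N^{-1/2}+\varepsilon)\}$ with probability at least $1/4$.*

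The proof is in §C.2.

Our results use independent transitions and fixed features. They apply to neural networks with frozen hidden layers or fixed tangent features, but do not cover feature learning. We have not optimized the powers of $B$ in the stepsize and sample size conditions.

## 5 Proof Sketch of Theorem 4.4

The definitions and Lemmas 5.1 and 5.3 below apply to both the population and the empirical distribution of transitions. Let
$$\ell_\theta(s)=\log\Bigl(\frac1{|\mathcal A|}\sum_ae^{Q_\theta(s,a)}\Bigr),\qquad G(\theta)=\Sigma\theta-\mathbb L\ell_\theta .$$
Since $\nabla_\theta\ell_\theta(s)=\varphi(s,\pi_\theta)$, the map $G$ is continuously differentiable, with
$$G(0)=0,\qquad\nabla G(\theta)=A_\theta. \tag{5.1}$$
Since $0\le V_\theta-\ell_\theta\le\log|\mathcal A|$, we also have
$$\|G(tw)-tb-tF(w)\|\le\log|\mathcal A|\qquad\text{for all }t>0,\ w\in\mathbb R^d. \tag{5.2}$$
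Thus the Jacobian of $G$ describes policy evaluation, while its growth at infinity describes optimality.

In continuous time with an exact LSTD critic, the actor follows $\dot\theta=A_\theta^{-1}b$. By (5.1), $G(\theta(t))=tb$. By (5.2), $F(\theta(t)/t)\to0$. The proof makes this calculation valid for the actual algorithm.

**Part 1. Conservation law.** Define
$$\mathcal E_k=G(\theta_k)-t_kb,\qquad e_k=A_{\theta_{k+1}}\omega_k-b .$$

**Lemma 5.1.** *For all $\theta,\theta'$,*
$$G(\theta')-G(\theta)=A_{\theta'}(\theta'-\theta)+\mathbb L\,\mathrm{KL}(\pi_{\theta'}\|\pi_\theta), \tag{5.3}$$
*where the divergence is a function of the state. Consequently, for any critic sequence, (3.1) gives*
$$\mathcal E_K=\sum_{k<K}\Bigl(\eta_ke_k+\mathbb L\,\mathrm{KL}(\pi_{k+1}\|\pi_k)\Bigr). \tag{5.4}$$

The first term in (5.4) is the critic's lag behind its own projected equation. The second is a discretization error. The distance between $Q_{\omega_k}$ and $Q^{\pi_k}$ does not appear.

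**Part 2. Tracking.** We bound both terms by a joint induction. If $\mathcal E_k$ and the lag are small, then $\omega_k$ is close to $\theta_k/(1+t_k)$. The actor step is then nearly a change of temperature, so it moves the policy by $O(h_k)$ even when $\eta_k$ is large. This slow movement keeps the lag small.

**Lemma 5.2.** *Run (3.1) and (3.3), and let $U_\theta=I-\hat A_\theta D_\theta$. Suppose that $H\ge1$ and, for all $\theta,\theta'$,*
$$\|\hat A_\theta^{-1}\|\le H,\qquad\sum_{j\ge0}\|U_\theta^j\|\le H,\qquad\|U_{\theta'}-U_\theta\|\le H\|\hat A_{\theta'}-\hat A_\theta\|. \tag{5.5}$$
*If the stepsizes satisfy (4.1), then $\|\hat{\mathcal E}_K\|\le1$.*

**Part 3. Optimality.** A uniformly invertible Jacobian makes $G$ globally invertible. This converts a bound on $\mathcal E_K$ into a bound on the loss. Let
$$\zeta=\bigl\|\mathbb E\bigl[\varphi\cdot\bigl(Q^*(s,a)-(1-\gamma)r-\gamma V^*(s')\bigr)\bigr]\bigr\|,$$
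which is zero under the population distribution.

**Lemma 5.3.** *Suppose that $B'\ge1$ and $\|A_\theta^{-1}\|\le B'$ for all $\theta$. Then, for all $\theta$ and $t>0$,*
$$\|Q^*-Q^{\pi_\theta}\|_\infty\le\frac{6B'}{1-\gamma}\biggl(\frac{\|G(\theta)-tb\|+\log|\mathcal A|}t+\zeta+\varepsilon_*\biggr).$$

Because the dataset is reused, the policies depend on it. The last lemma controls all policies at all temperatures simultaneously.

**Lemma 5.4.** *With probability at least $1-\delta$, we have $\hat\zeta\le c\sqrt{\log(6/\delta)/N}$ and*
$$\|\hat\Sigma-\Sigma\|+\sup_{\theta\in\mathbb R^d}\|\hat C_\theta-C_\theta\|\le c\sqrt{\frac{d\log(N|\mathcal A|)+\log(6/\delta)}N}.$$

The four lemmas are proved in §D.

## A Proofs of Theorems

### A.1 Proof of Theorem 4.1

The normal equations of (3.2) give $\hat e_k=\hat\Sigma(\omega_k-\omega_{k+1})$. Since $\omega_0=0$, summation by parts gives
$$\sum_{k<K}\eta_k(\omega_k-\omega_{k+1})=-\sum_{k=1}^{K-1}(\eta_{k-1}-\eta_k)\omega_k-\eta_{K-1}\omega_K .$$
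This vector has norm at most $\eta_0R$. By Lemma B.3, $\mathrm{KL}(\pi_{k+1}\|\pi_k)\le\eta_k^2R^2$. The stated bound now follows from (5.4), and from (5.2) with $t=t_K$ and $w=\theta_K/t_K$.

Under the additional conditions the bound tends to zero, and $\hat F$ is continuous. The sequence $\theta_k/t_k$ is bounded, and its increments have norm at most $2\eta_k\sup_j\|\omega_j\|/t_{k+1}\to0$. Its set of limit points is therefore connected. If that set is finite, it is a single point. ∎

### A.2 Proof of Theorem 4.4

Work on the event of Lemma 5.4. By (4.1), both $\|\hat\Sigma-\Sigma\|$ and $\sup_\theta\|\hat C_\theta-C_\theta\|$ are at most $1/(4B^3)$. Hence $\|\hat A_\theta-A_\theta\|\le1/(2B)$, and $\|\hat A_\theta^{-1}\|\le2B$ for all $\theta$. We check the remaining conditions in (5.5).

*Backup critic.* Condition (ii) gives $\|\Sigma^{-1}\|\le B$, so $\|\hat\Sigma^{-1}\|\le2B$. Here $U_\theta=\hat C_\theta\hat\Sigma^{-1}$, which satisfies the last condition in (5.5).

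Let $\bar U_\theta=C_\theta\Sigma^{-1}$. Since $\bar U_\theta^j=\Sigma M_\theta^j\Sigma^{-1}$, we have $\sum_j\|\bar U_\theta^j\|\le B$, and in particular $1+\|\bar U_\theta\|\le B$. Therefore
$$\|U_\theta-\bar U_\theta\|=\bigl\|\bigl(\hat C_\theta-C_\theta+\bar U_\theta(\Sigma-\hat\Sigma)\bigr)\hat\Sigma^{-1}\bigr\|\le\frac B{4B^3}\cdot2B=\frac1{2B}.$$
Lemma B.4(b) gives $\sum_j\|U_\theta^j\|\le2B$.

*Gradient critic.* The symmetric matrix $U_\theta=I-\hat A_\theta\hat A_\theta^\top/4$ has eigenvalues in $[0,1-1/(16B^2)]$. Moreover, $\|\hat A_\theta\|\le2$ gives $\|U_{\theta'}-U_\theta\|\le\|\hat A_{\theta'}-\hat A_\theta\|$.

*LSTD critic.* Here $U_\theta=0$.

In each case Lemma 5.2 yields $\|\hat G(\theta_K)-t_K\hat b\|\le1$. Apply Lemma 5.3 to the empirical distribution with $B'=2B$, and bound $\hat\zeta$ by Lemma 5.4. ∎

### A.3 Proof of Theorem 4.5

Write $\eta=\eta_k$, and write (3.4) as $\omega_{k+1}=\omega_k+\alpha g_k$. The parameter $\theta_{k+1}$ is determined before the $k$-th sample is drawn. Hence $g_k=-e_k+\xi_k$, where $\xi_k$ is a martingale difference. Both $\|g_k\|$ and $\|e_k\|$ are at most $1+2\|\omega_k\|$.

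**Part 1. The critic stays bounded.** Let
$$W_\theta=\int_0^\infty e^{-uA_\theta^\top}e^{-uA_\theta}\,\mathrm du .$$
Then $A_\theta^\top W_\theta+W_\theta A_\theta=I$ and $I/4\preceq W_\theta\preceq BI$, where the lower bound uses $\|A_\theta\|\le2$. The identity $\|x\|^2=2x^\top W_\theta A_\theta x$ gives $\|A_\theta^{-1}\|\le2B$.

With $\Delta=A_{\theta'}-A_\theta$, subtracting the two Lyapunov equations gives
$$W_{\theta'}-W_\theta=-\int_0^\infty e^{-uA_\theta^\top}\bigl(\Delta^\top W_{\theta'}+W_{\theta'}\Delta\bigr)e^{-uA_\theta}\,\mathrm du .$$
Write $W_k=W_{\theta_k}$. By Lemma B.3, $\|W_{k+1}-W_k\|\le2B^2\eta\|\omega_k\|$.

Set $Y_k=\omega_k^\top W_k\omega_k$ and $R=10B^{3/2}$. Let $\tau$ be the first $k$ with $Y_k>25B^3$. For $k<\tau$, we have $\|\omega_k\|\le R$ and $\|\xi_k\|\le6R$. Define the martingale differences
$$m_k=2\omega_k^\top W_{k+1}\xi_k\,\mathbf 1\{k<\tau\},\qquad |m_k|\le1200B^4 .$$
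For $k<\tau$, expanding $Y_{k+1}$ gives
$$Y_{k+1}\le Y_k+2B^2\eta R\|\omega_k\|^2-\alpha\|\omega_k\|^2+2\alpha B\|\omega_k\|+\alpha^2B\bigl(2+8\|\omega_k\|^2\bigr)+\alpha m_k .$$
Our parameters satisfy $2B^2\eta R=\alpha/4$ and $\alpha\le1/(32B)$. Also, $2B\|\omega_k\|\le\|\omega_k\|^2/4+4B^2$ and $\|\omega_k\|^2\ge Y_k/B$. Thus
$$Y_{k+1}\le\Bigl(1-\frac\alpha{4B}\Bigr)Y_k+5\alpha B^2+\alpha m_k .$$
Since $Y_0=0$, for every $k\le\tau$ we obtain
$$Y_k\le20B^3+\alpha\sum_{j<k}\Bigl(1-\frac\alpha{4B}\Bigr)^{k-1-j}m_j .$$
For each fixed $k$, Azuma's inequality shows that the last term exceeds $5B^3$ with probability at most $\exp(-1/(c\alpha B^3))$. A union bound and the condition on $K$ give $\Pr(\tau\le K)\le\delta/2$.

**Part 2. The errors cancel.** Apply Lemma B.2 to $\xi_k\mathbf 1\{k<\tau\}$. With probability at least $1-\delta$, we have both $\tau>K$ and
$$\Bigl\|\sum_{k<K}\xi_k\Bigr\|\le6R\sqrt{2K\log(4/\delta)} .$$
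The critic update gives $\sum_{k<K}e_k=\sum_{k<K}\xi_k-\omega_K/\alpha$. By (5.4) and Lemma B.3,
$$\frac{\|\mathcal E_K\|}{t_K}\le6R\sqrt{\frac{2\log(4/\delta)}K}+\frac R{\alpha K}+\eta R^2\le cB^{3/2}\sqrt{\frac{\log(4/\delta)}K}.$$
Finish with Lemma 5.3, using $B'=2B$, $\zeta=0$, and $t_K=B^{-3/2}\sqrt K$. ∎

### A.4 Proof of Theorem 4.6

In both examples we choose $w^*$ and define deterministic rewards by
$$(1-\gamma)r=Q_{w^*}-\gamma\mathbb PV_{w^*}. \tag{A.1}$$
This ensures that $Q^*=Q_{w^*}$. We bound losses from below using
$$Q^*-Q^\pi\ge\gamma\mathbb P\bigl(V^*-\langle\pi,Q^*\rangle\bigr). \tag{A.2}$$

**Part (a).** Let $d=4$ and $|\mathcal A|=3$. We ignore the normalization of features and rewards. Dividing them by positive constants restores it, without changing the policies of FQI and LSPI or the family $\{M_\theta\}$.

Define
$$\Psi_1^+=0.9\bigl(\max\{-2w_1,-w_1,-w_1/2\}-w_2\bigr),\qquad\Psi_2^+=0.9\,w_1,$$
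$$\Psi_3^+=\tfrac34w_3+\max\{w_3,w_4,-w_4\},\qquad\Psi_3^-=\max\{w_3+w_4,\,w_3-w_4,\,0\},$$
and set the remaining $\Psi_i^\pm$ to zero. Write $\Psi_i^\pm(w)=\max_aw^\top v_{i,a}^\pm$ using the displayed linear forms, repeating the form when $\Psi_i^\pm$ is linear. Let $\Psi=\Psi^+-\Psi^-$. The first two coordinates exploit the failure of the discrete-time Kalman conjecture (Heath et al., 2015). The last two reproduce the familiar two-cycle of Newton's method.

The states are $x_i^\pm$ and $y_i^\pm$ for $1\le i\le4$, together with $o$. Under every action, $x_i^\pm\to y_i^\pm\to o\to o$. The features are as follows.

- At $x_i^\pm$, every action has feature $\pm$ the $i$-th unit vector.
- At $y_i^\pm$, action $a$ has feature $4v_{i,a}^\pm$.
- At $o$, the three features are $0$, $(1,1,0,0)$, and $(-1,1,0,0)$.

Let $\mu$ be uniform on the pairs $(x_i^\pm,a)$, and let $w^*=(0,-1,8/15,1)$. Direct substitution gives
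$$\Sigma=I/4,\qquad\Sigma^{-1}\mathbb LV_w=\Psi(w),\qquad\Sigma^{-1}b=w^*-\Psi(w^*).$$
The matrix $M$ of a policy is obtained by replacing each maximum in $\Psi$ with the policy's average of the three forms.

*Stability.* The matrix $M_\theta$ is block diagonal. Its first block is $0.9\begin{pmatrix}-m&-1\\1&0\end{pmatrix}$ with $m\in[1/2,2]$. Both eigenvalues have modulus $0.9$.

The second block is triangular, with diagonal entries $3/4+q-p$ and $0$. Here $q$ is the probability of the first action at $y_3^+$, and $p$ is the total probability of the first two actions at $y_3^-$. They satisfy
$$\frac q{1-q}=\frac{e^{4\theta_3}}{2\cosh4\theta_4}\le2e^{4\theta_3}\cosh4\theta_4=\frac p{1-p}.$$
Thus $3/4+q-p\in[-1/4,3/4]$.

All $M_\theta$ therefore lie in a compact set of matrices with spectral radius at most $0.9$. Cauchy's integral formula on the circle of radius $0.95$ gives $\|M_\theta^j\|\le c(0.95)^j$. Since $A_\theta=(I-M_\theta)/4$, we also have $\|e^{-uA_\theta}\|\le ce^{-u/80}$. All parts of Assumption 4.2 follow.

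*FQI.* Since $w_1^*=0$, the first two coordinates of the error $w-w^*$ evolve by the first block of $\Psi$. Apart from the factor $0.9$, this block maps
$$(0,1)\mapsto(-1,0)\mapsto(2,-1)\mapsto(0,2).$$
The initial error is $(0,1)$. At iteration $k$, it is therefore $\lambda_k=0.9^k2^{\lfloor k/3\rfloor}$ times one of the first three vectors. The factor $\lambda_k$ grows exponentially and exceeds $1$ for all $k\ge3$.

In each of the three cases, the iterate satisfies $|w_1|+w_2=\lambda_k-1$. For $k\ge3$, its greedy action at $o$ thus has $Q^*$-value $-1$, whereas $V^*(o)=0$. Apply (A.2).

*LSPI.* The last two coordinates of $\Sigma^{-1}b$ are $(2/3,1)$, so every evaluation returns $w_4=1$. The third coordinate is determined as follows.

| Policy evaluated | Equation | Solution |
|---|---|---|
| uniform | $\frac7{12}w_3=\frac23$ | $8/7$ |
| greedy for a vector with $w_3>1$ | $\frac14w_3+1=\frac23$ | $-4/3$ |
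| greedy for a vector with $w_3<-1$ | $\frac14w_3-1=\frac23$ | $20/3$ |

Hence LSPI alternates between the last two rows. The former policy is strictly suboptimal at $y_3^+$ and the latter at $y_3^-$. Again apply (A.2).

**Part (b).** There are three states $o,x,y$ and 400 actions, and $w^*=1/2$.

- At $o$, all features are $0$, and the next state is uniform on $\{o,x\}$.
- At $x$, half of the actions have feature $1/4$ and lead to $y$. The others have feature $-1/4$ and lead to $o$.
- At $y$, one action has feature $1$ and the others have feature $0$. All lead to $o$.

By (A.1), the reward is $-1/16$ at $o$ and $-1/4$ at $x$. At $y$, it is $1$ for the distinguished action and $0$ otherwise.

Under $\pi_\theta$, the probabilities of moving from $x$ to $y$ and of choosing the distinguished action are
$$p(\theta)=\frac{e^{\theta/2}}{1+e^{\theta/2}},\qquad q(\theta)=\frac{e^\theta}{399+e^\theta}.$$
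The stationary state distribution $\nu$ satisfies $\nu(y)=p\,\nu(x)$. Under the stationary state-action distribution of $\pi_\theta$, and up to the common factor $\nu(x)/16$,
$$\Sigma=1+16pq,\qquad b=\tfrac12-p+8pq,\qquad C_{\theta'}=2p\,q(\theta').$$
For the uniform sampling policy, $p=1/2$ and $q=1/400$. Thus $0<M_{\theta'}<50/51$ for every $\theta'$, and all parts of Assumption 4.2 hold.

The on-policy critic instead satisfies
$$\omega_{k+1}=\frac{\frac12-p+8pq+2pq\,\omega_k}{1+16pq},\qquad p=p(\theta_{k+1}),\quad q=q(\theta_{k+1}).$$
It follows that $|\omega_{k+1}|\le1/2+|\omega_k|/8$, so $|\omega_k|\le4/7$ for all $k$.

If $\theta_{k+1}\in[\log4,\log9]$, then $p\ge2/3$ and $q\le9/408$. The numerator is then at most $1/2-p(1-10q)<0$. If $\theta_{k+1}\le0$, the numerator is at least $6pq>0$. Each actor step has length at most $4/7<\log(9/4)$. By induction, $\theta_k\in[-4/7,\log9]$ for all $k$.

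On this compact interval, all stationary state-action probabilities are continuous and positive, and hence bounded away from zero. By (A.2), the loss is at least $(1-9/408)/4>1/5$. ∎

## B Supporting Results

**Lemma B.1 (Hadamard; see Ortega and Rheinboldt, 1970, Theorem 5.3.10).** *If $G:\mathbb R^d\to\mathbb R^d$ is continuously differentiable and $\|\nabla G(\theta)^{-1}\|\le B$ everywhere, then $G$ is a homeomorphism onto $\mathbb R^d$.*

By the inverse function theorem, $G^{-1}$ then has derivative bounded by $B$ on all of $\mathbb R^d$. Hence $\|\theta-\theta'\|\le B\|G(\theta)-G(\theta')\|$.

**Lemma B.2 (Pinelis, 1994, Theorem 3.5).** *Martingale differences $\xi_1,\dots,\xi_n$ in a Euclidean space with $\|\xi_i\|\le R$ satisfy $\Pr(\|\sum_i\xi_i\|\ge u)\le2\exp(-u^2/(2nR^2))$.*

**Lemma B.3.** *Let $J=\langle\pi_{\theta'}-\pi_\theta,Q_{\theta'-\theta}\rangle$, a function of the state. For either distribution of transitions,*
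$$\mathrm{KL}(\pi_{\theta'}\|\pi_\theta)\le J\le\|\theta'-\theta\|^2,\qquad\|A_{\theta'}-A_\theta\|\le\|J\|_\infty^{1/2}.$$
*If $\theta'=\theta+h(\theta+z)$ with $h\ge0$, then also $J\le h^2(\Lambda+\|z\|)^2$.*

*Proof.* At each state, $J$ is the sum of the two KL divergences between the policies. Pinsker's inequality gives $\|\pi_{\theta'}-\pi_\theta\|_1^2\le J$, which implies the matrix bound. With $\theta_u=\theta+u(\theta'-\theta)$, differentiation gives
$$J=\int_0^1\mathrm{Var}_{\pi_{\theta_u}}(Q_{\theta'-\theta})\,\mathrm du\le\|\theta'-\theta\|^2 .$$

For the last claim, note that $\theta'-\theta=\frac h{1+uh}(\theta_u+z)$. Since $Q_{\theta_u}$ and $\log\pi_{\theta_u}$ differ by a constant over actions,
$$\mathrm{Var}_{\pi_{\theta_u}}(Q_{\theta'-\theta})^{1/2}\le h\bigl(\mathrm{Var}_{\pi_{\theta_u}}(\log\pi_{\theta_u})^{1/2}+\|z\|\bigr).$$
Any distribution $p$ on $\mathcal A$ satisfies $\Pr_{a\sim p}(-\log p(a)>x)\le\min\{1,|\mathcal A|e^{-x}\}$. Integrating this tail gives $\mathbb E_p[\log^2p]\le\log^2|\mathcal A|+2\log|\mathcal A|+2\le\Lambda^2$. ∎

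**Lemma B.4.** *Let $U,U'$ be bounded operators with $\sum_j\|U^j\|\le H$, and write $|x|_U=\sum_{j\ge0}\|U^jx\|$.*

*(a) We have $\|x\|\le|x|_U\le H\|x\|$, $\ |Ux|_U\le(1-1/H)|x|_U$, and $|x|_U\le(1+H\|U-U'\|)\,|x|_{U'}$.*

*(b) If $\|U-U'\|\le1/(2H)$, then $\sum_j\|U'^j\|\le2H$.*

*Proof.* The first two claims follow from the definition and $|Ux|_U=|x|_U-\|x\|$. For the third, apply
$$U^j-U'^j=\sum_{i<j}U^{j-1-i}(U-U')U'^i$$
to $x$ and sum over $j$. The same identity shows that every partial sum $S$ of $\sum_j\|U'^j\|$ satisfies $S\le H+H\|U-U'\|S$. This proves (b). ∎

## C Proofs of Propositions

### C.1 Proof of Proposition 4.3

Let $\Pi$ be the $L^2(\mu)$ projection onto the span of the features. Then $Q_{M_\theta w}=\gamma\Pi\mathbb P^{\pi_\theta}Q_w$, and
$$\sqrt{\sigma^*}\,\|w\|\le\|Q_w\|_{L^2(\mu)}\le\|Q_w\|_\infty\le\|w\|. \tag{C.1}$$

In (a), $\gamma\mathbb P^{\pi_\theta}Q_w$ is already linear. In (b), $\Pi$ averages over the cells of the partition. In both cases $\|Q_{M_\theta w}\|_\infty\le\gamma\|Q_w\|_\infty$, so (C.1) gives $\|M_\theta^j\Sigma^{-1}\|\le\gamma^j(\sigma^*)^{-3/2}$.

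In (a), the optimality backup of $Q_w$ is the uniform limit of $\mathbb T^{\pi_{tw}}Q_w$ as $t\to\infty$, and so it is linear. Value iteration from zero then shows that $Q^*$ is linear.

For (c), we work in $L^2(\mu)$. The density bound forces $C_0\ge1$ and gives $\|\mathbb P^\pi f\|_\infty\le\sqrt{C_0}\|f\|_{L^2(\mu)}$. Hence
$$\sum_j\|(\gamma\mathbb P^\pi)^j\|\le\frac{\sqrt{C_0}}{1-\gamma}.$$
The operator $\bar{\mathbb P}f=\mathbb P\sum_af(\cdot,a)$ has a bounded kernel with respect to $\mu$, so it is compact. Along the sequence of feature maps, $\Pi\to I$ strongly, and therefore $\|(I-\Pi)\bar{\mathbb P}\|\to0$.

Since $\mathbb P^\pi f=\bar{\mathbb P}(\pi f)$, it follows that $\sup_\pi\|(I-\Pi)\mathbb P^\pi\|\to0$. By Lemma B.4(b), eventually $\sum_j\|(\gamma\Pi\mathbb P^\pi)^j\|\le2\sqrt{C_0}/(1-\gamma)$ for every $\pi$. Now use (C.1). ∎

### C.2 Proof of Proposition 4.7

We adapt the construction of Amortila et al. (2020). Let $\beta=4/B$. The states $x$, $y$, and $o$ have features $1/2$, $1$, and $0$ under both actions. A fourth state $z$ has features $\pm1$.

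From $x$, the process moves to $y$ with probability $1-\beta$ and to $o$ otherwise. Every other state leads to $z$. The distribution $\mu$ is supported on $x$. Then $\Sigma=1/4$, $M_\theta=1-\beta$, and $A_\theta=1/B$, so Assumption 4.2 holds.

Define two instances by (A.1) with $w^*=\pm u$, where $0\le u\le1/4$. Their optimal actions at $z$ differ. By (A.2), a policy that gives the wrong action probability at least $1/2$ has loss at least $u/2$. If the two data distributions are within total variation $1/2$, the algorithm makes this mistake with probability at least $1/4$ on one of the instances.

The mean reward at $x$ is $\pm\beta u$. Let the observed rewards at $x$ take values in $\{-1,1\}$. The KL divergence between the two datasets is then at most $3N\beta^2u^2$. By Pinsker's inequality, we may take $u=\min\{1/4,B/(10\sqrt N)\}$.

Alternatively, set the reward at $x$ to zero in both instances. Their data distributions then coincide. Only $Q^*(x,\cdot)$ changes, and $\varepsilon_*\le\beta u/2$. We may therefore take $u=\min\{1/4,B\varepsilon/2\}$. The construction with the larger $u$ proves the claim. ∎

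## D Proofs of Lemmas

### D.1 Proof of Lemma 5.1

We have $\log(\pi_{\theta'}/\pi_\theta)=Q_{\theta'-\theta}-(\ell_{\theta'}-\ell_\theta)$. Averaging under $\pi_{\theta'}$ gives
$$\ell_{\theta'}-\ell_\theta=\langle\pi_{\theta'},Q_{\theta'-\theta}\rangle-\mathrm{KL}(\pi_{\theta'}\|\pi_\theta).$$
Applying $\mathbb L$ proves (5.3). For consecutive iterates, $A_{\theta_{k+1}}(\theta_{k+1}-\theta_k)=\eta_k(b+e_k)$. Summing over $k$ proves (5.4). ∎

### D.2 Proof of Lemma 5.2

We omit hats and abbreviate $A_k=A_{\theta_k}$ and $U_k=U_{\theta_k}$. Define
$$J_k=\langle\pi_{k+1}-\pi_k,\eta_kQ_{\omega_k}\rangle,\qquad z_k=(1+t_k)\omega_k-\theta_k,$$
$$x_k=(1+t_{k+1})e_k,\qquad X_k=|x_k|_{U_{k+1}},$$
using the norm of Lemma B.4. Note that $\theta_{k+1}=\theta_k+h_k(\theta_k+z_k)$.

**Two identities.** For $k\ge1$, (3.3) gives $A_k\omega_k-b=U_ke_{k-1}$. Also, $(A_{k+1}-A_k)\omega_k=-\mathbb LJ_k/\eta_k$. Adding these equations and multiplying by $1+t_{k+1}=(1+h_k)(1+t_k)$ gives
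$$x_k=(1+h_k)\bigl(U_kx_{k-1}-\mathbb LJ_k/h_k\bigr). \tag{D.1}$$
This is the projected analogue of the residual recursion of Fu et al. (2020). They discard the policy improvement term by its sign. Since $\mathbb L$ does not preserve signs, we must bound its size.

Next, (5.3) applied to $0$ and $\theta_k$ gives $A_k\theta_k=G(\theta_k)-\mathbb L\,\mathrm{KL}(\pi_k\|\pi_0)$. Therefore
$$A_kz_k=b+U_kx_{k-1}-\mathcal E_k+\mathbb L\,\mathrm{KL}(\pi_k\|\pi_0). \tag{D.2}$$

**Induction.** Let $Z=3H^2\Lambda$. We show that, for $0\le k<K$,
$$\|J_k\|_\infty\le h_k^2Z^2,\qquad X_k\le2H,\qquad\|\mathcal E_{k+1}\|\le1. \tag{D.3}$$
For $k=0$, we have $J_0=0$, $x_0=-(1+h_0)b$, and $\mathcal E_1=-h_0b$, so (D.3) holds.

Let $k\ge1$, and assume (D.3) for all smaller indices. The policy $\pi_0$ is uniform, so $\mathrm{KL}(\pi_k\|\pi_0)\le\log|\mathcal A|$. Also, $\|U_kx_{k-1}\|\le X_{k-1}$. By (D.2),
$$\|z_k\|\le H\bigl(1+2H+1+\log|\mathcal A|\bigr)\le2H^2\Lambda .$$
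Lemma B.3 now gives $\|J_k\|_\infty\le h_k^2Z^2$ and $\|A_{k+1}-A_k\|\le h_kZ$.

By (5.5), (D.1), and Lemma B.4(a),
$$X_k\le(1+H^2Zh_k)(1+h_k)\Bigl(\Bigl(1-\frac1H\Bigr)X_{k-1}+HZ^2h_k\Bigr).$$
Since $h_k\le\bar h$, the product of the first two factors is at most $1+1/(2H)$. Hence
$$X_k\le\Bigl(1-\frac1{2H}\Bigr)X_{k-1}+2HZ^2h_k. \tag{D.4}$$
Because $2HZ^2\bar h=0.18<1$, we conclude that $X_k\le2H$.

The same argument gives (D.4) at every index from $1$ to $k$. The triangle inequality in $\ell^2$ then yields
$$\Bigl(\sum_{j\le k}X_j^2\Bigr)^{1/2}\le2H\bigl(X_0+2HZ^2\bar h\bigr)\le6H^2 .$$
Finally, $\|\eta_je_j\|\le h_jX_j$. By (5.4), Lemma B.3, and the Cauchy–Schwarz inequality,
$$\|\mathcal E_{k+1}\|\le\sum_{j\le k}\bigl(h_jX_j+h_j^2Z^2\bigr)\le6H^2\bar h+Z^2\bar h^2\le1 .$$
This completes the induction. ∎

### D.3 Proof of Lemma 5.3

Choose $w$ with $\|Q_w-Q^*\|_\infty=\varepsilon_*$. Then $\|V_w-V^*\|_\infty\le\varepsilon_*$, so $\|F(w)\|\le\zeta+2\varepsilon_*$. By (5.1), Lemma B.1, and (5.2),
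$$\|\theta-tw\|\le B'\|G(\theta)-G(tw)\|\le B'\bigl(\|G(\theta)-tb\|+\log|\mathcal A|+t\zeta+2t\varepsilon_*\bigr).$$
Let $\Delta=\|Q_{\theta/t}-Q^*\|_\infty$, which is at most $\|\theta/t-w\|+\varepsilon_*$. Since
$$\langle\pi_\theta,Q_\theta\rangle=\ell_\theta+\mathrm{KL}(\pi_\theta\|\pi_0)\ge V_\theta-\log|\mathcal A|,$$
we have $0\le V^*-\langle\pi_\theta,Q^*\rangle\le2\Delta+t^{-1}\log|\mathcal A|$. The identity
$$Q^*-Q^{\pi_\theta}=\gamma\mathbb P\bigl(V^*-\langle\pi_\theta,Q^*\rangle\bigr)+\gamma\mathbb P^{\pi_\theta}(Q^*-Q^{\pi_\theta})$$
bounds the loss by $(2\Delta+t^{-1}\log|\mathcal A|)/(1-\gamma)$. Substituting the bound on $\Delta$ proves the lemma. ∎

### D.4 Proof of Lemma 5.4

The vector defining $\hat\zeta$ and the matrix $\hat\Sigma-\Sigma$ are averages of independent centered terms with Euclidean or Frobenius norm at most $2$. Lemma B.2 bounds each by $c\sqrt{\log(6/\delta)/N}$, with failure probability $\delta/3$.

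Let $S=\sup_\theta\|\hat C_\theta-C_\theta\|_{\mathrm F}$. By symmetrization with independent random signs $\sigma_i$,
$$\mathbb ES\le\frac2N\,\mathbb E\sup_\theta\Bigl\|\sum_i\sigma_i\,\varphi(s_i,a_i)\varphi(s_i',\pi_\theta)^\top\Bigr\|_{\mathrm F}.$$
Let $g=(g_a)_{a\in\mathcal A}$ have independent standard Gumbel entries, and define
$$a_{\theta,g}(s)=\arg\max_a\{Q_\theta(s,a)+g_a\},$$
breaking ties in a fixed order. The Gumbel-max identity gives $\varphi(s,\pi_\theta)=\mathbb E_g\,\varphi(s,a_{\theta,g}(s))$. By Jensen's inequality, we may move $\mathbb E_g$ outside the norm and the supremum.

Fix $g$ and the data. The tuple $(a_{\theta,g}(s_i'))_{i\le N}$ is determined by the signs of $n=N\binom{|\mathcal A|}2$ affine functions of $\theta$. By the standard count for hyperplane arrangements, the number of sign patterns, including zeros, is at most
$$\sum_{j\le d}2^j\binom nj\le(1+2n)^d\le(N|\mathcal A|^2)^d .$$
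Apply Lemma B.2 to each pattern, take a union bound, and integrate the tail. This gives $\mathbb ES\le c\sqrt{d\log(N|\mathcal A|)/N}$.

Changing one transition changes $S$ by at most $2/N$. McDiarmid's inequality therefore gives $S\le\mathbb ES+\sqrt{2\log(3/\delta)/N}$ with probability at least $1-\delta/3$. A union bound over the three events finishes the proof. ∎
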